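# A Short Proof that Matrix Functions over Rings are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be a commutative Artinian ring with identity. Bshouty, Tamon and Wilson proved that matrix functions over $R$ are exactly learnable with polynomially many equivalence and substitution queries. We give a simpler proof. The learner repeats one step: it guesses linear dependencies, uses a counterexample to refute one of them, and adds the corresponding row and column to a table. The tables need not be closed, consistent or of full rank. The analysis rests on a single quantity, the length of the module spanned by the rows of a table, which grows with every update.

**Keywords:** Exact learning; Matrix functions; Artinian rings; Length of a module.

## 1 Introduction

Angluin's algorithm for finite automata [A87] was extended to multiplicity automata over fields in [BV94] and [BBBKV00]. For inputs of a fixed length, Bshouty, Tamon and Wilson [BTW98] showed that the field can be replaced by any commutative Artinian ring with identity. We give a short proof of their theorem.

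Let $R\neq\{0\}$ be such a ring and let $X\subseteq R$ be finite. The target is a *matrix function*, that is, a function $f:X^n\to R$ of the form

$$f(x)=A_1(x_1)\cdots A_n(x_n),\qquad A_i:X\to R^{m_i\times m_{i+1}},\qquad m_1=m_{n+1}=1. \tag{1}$$

Fix any such representation, which is unknown to the learner. Let $m=\max_i m_i$, let $l(R)$ be the length of the longest chain of ideals of $R$, and put $w=l(R)\,m$.

**Theorem 1.1** *There is a deterministic algorithm that exactly learns $f$ with at most $1+l(R)\sum_{i=2}^n m_i$ equivalence queries and $O\big(nw^2(|X|+\log n)\big)$ substitution queries. Each hypothesis is both a matrix function with dimensions at most $w$ and a decision program with at most $1+n|X|w$ nodes. The algorithm runs in polynomial time whenever arithmetic and solving linear systems over $R$ take polynomial time.*

The query bounds compare as follows.

| Queries | [BTW98] | This paper |
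|---|---|---|
| Equivalence | $O(\lvert X\rvert\, l(R)^4m^3n)$ | $O(l(R)\,mn)$ |
| Substitution, to build hypotheses | $O(\lvert X\rvert^2\, l(R)^5m^4n)$ | $O(\lvert X\rvert\, l(R)^2m^2n)$ |
| Substitution, to search one counterexample | $O(l(R)\,mn)$ | $O(l(R)\,m\log n)$ |

The queries in the last line are treated as negligible in [BTW98], so the total printed there is linear in $n$, whereas ours has a term in $n\log n$. Section 7 shows that they cannot be neglected: the original algorithm can need $\Omega(n^2)$ of them when $R$, $X$ and $m$ are fixed.

Section 2 describes the model and Section 3 reviews earlier proofs. Sections 4 and 5 contain the definitions. Section 6 gives the algorithm and proves Theorem 1.1.

## 2 The Learning Model

We work in the exact model of [A88]. The learner knows $R$, $X$ and $n$. A *substitution query* at $x\in X^n$ returns $f(x)$. An *equivalence query* on a hypothesis $h$ returns YES if $h=f$ on $X^n$, and otherwise returns an arbitrary $c$ with $h(c)\neq f(c)$. The learner must output a hypothesis equal to $f$.

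## 3 A Review of Related Learning Algorithms

Over a field, Beimel et al. [BBBKV00] keep an invertible table of values of $f$ and add one row and one column for each counterexample. Kaznatcheev and Panangaden [KP21] give a compact version that finds this row and column by the binary search of Rivest and Schapire [RS93]. Invertibility guarantees that the linear systems defining the next hypothesis can be solved. This guarantee is lost over a ring. For example, over $\mathbb Z_4$ the row $(1)$ is not a multiple of the row $(2)$.

Earlier algorithms over rings therefore *close* their tables before each equivalence query, adding rows until every system is solvable. In [BTW98] this is done by a recursive procedure. Rows are then counted with ascending chains of modules, and columns with a descending chain for each node and each set of rows.

The simplest alternative we know is that of van Heerdt, Kupke, Rot and Silva [HKRS20], whose termination theorem for semirings applies to Artinian rings. It uses an inner closing loop, controlled by a chain condition, and an outer loop, controlled by a progress measure such as the dimension or cardinality of the row module. The categorical algorithms of [US20] and [CPS21] enforce both closedness and consistency. Aristote [A25] bounds the number of updates in the latter by lengths of chains.

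We take the update and the search (Claim 1) from the field case. Measuring progress by the size of the row module is also an earlier idea. Our contribution is the observation that *closing is unnecessary*. If a system has no solution, the learner uses the zero vector. Should that guess be refuted, the usual update makes progress anyway (Claim 2). This leaves one loop, one kind of update and one count, with no algebraic invariant to establish or preserve.

## 4 Algebraic Definitions

The *length* $l(M)$ of an $R$-module $M$ is the supremum of all $k$ for which $M$ has a chain of submodules $N_0\subsetneq\cdots\subsetneq N_k$. If $l(M)$ is finite, then every proper submodule of $M$ has smaller length. The only result we quote is the textbook fact that a commutative Artinian ring has finite length as a module over itself [AM69, Propositions 6.7 and 6.8, Theorem 8.5]. The following lemma is also standard.

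**Lemma 4.1** *If $\pi$ is a linear map defined on $M$, then $l(M)=l(\ker\pi)+l(\pi(M))$.*

**Proof** A chain in $\ker\pi$ can be continued by the preimages of a chain in $\pi(M)$, which proves "$\geq$". For "$\leq$", let $N\subsetneq N'$ be submodules with $\pi(N)=\pi(N')$. Take $v'\in N'\setminus N$ and $v\in N$ with the same image. Then $v'-v$ lies in $N'\cap\ker\pi$ but not in $N$. So every step of a chain in $M$ enlarges either the image or the intersection with the kernel. ■

Deleting one coordinate at a time gives $l(R^k)=k\,l(R)$.

## 5 Matrix Functions and Decision Programs

We recall the hypothesis class of [BTW98]. Assignments are written as strings, $\varepsilon$ is the empty string, and $PX=\{pa: p\in P,\ a\in X\}$.

A *decision program* is a tree whose nodes are strings. Its *independent* nodes form sets $P_0=\{\varepsilon\}$ and $P_i\subseteq P_{i-1}X$ for $1\le i<n$. Every other node $u\in P_{i-1}X$ is *dependent* and carries a row vector $\lambda_u\in R^{P_i}$. The nodes in $P_{n-1}X$ are *leaves* and carry values in $R$. On input $x$, a node $p\in P_{i-1}$ takes the value of its child $px_i$. A dependent node $u\in P_{i-1}X$ takes the linear combination, with coefficients $\lambda_u$, of the values on $P_i$. The output is the value of $\varepsilon$.

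For $u\in P_i$, let $\lambda_u$ be the unit vector at $u$. Let $B_i(a)$ be the matrix with rows $\lambda_{pa}$, $p\in P_{i-1}$, and let $L(a)$ be the column of values at the leaves $pa$, $p\in P_{n-1}$. The column of values on $P_{i-1}$ is $B_i(x_i)$ times the column of values on $P_i$. So the program computes the matrix function

$$h(x)=B_1(x_1)\cdots B_{n-1}(x_{n-1})\,L(x_n). \tag{2}$$

Empty sums are zero, so $h=0$ if some $P_i$ is empty.

## 6 Learning Matrix Functions

### 6.1 Tables

Put $P_0=\{\varepsilon\}$. For $1\le i<n$ the learner keeps a set of prefixes $P_i\subseteq P_{i-1}X$ and a set of suffixes $S_i\subseteq X^{n-i}$. *Table $i$* is the matrix $(f(qs))_{q\in P_i,\,s\in S_i}$, and $M_i\subseteq R^{S_i}$ is the module spanned by its rows. For $0\le i<n$ and any $s\in X^{n-i}$, write $F_i(s)$ for the column vector $(f(qs))_{q\in P_i}$.

### 6.2 The Learning Algorithm

Values of $f$ are obtained by substitution queries and stored. Start with $P_i=S_i=\emptyset$ for $1\le i<n$, and repeat the following.

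1. **Guess.** For each $1\le i<n$ and $u\in P_{i-1}X$, choose $\lambda_u\in R^{P_i}$ such that
$$f(us)=\lambda_uF_i(s) \tag{3}$$
for all $s\in S_i$. For $u\in P_i$, choose the unit vector at $u$. If there is no solution, put $\lambda_u=0$.

2. **Ask.** Make an equivalence query on the hypothesis (2) with $L=F_{n-1}$. If the answer is YES, output it and halt.

3. **Update.** Use the counterexample as in Claim 1 to find $1\le i<n$, $u\in P_{i-1}X$ and $s\in X^{n-i}$ for which (3) fails. Add $u$ to $P_i$ and $s$ to $S_i$. (The suffix $s$ may already be there.)

### 6.3 Analysis of the Algorithm

#### 6.3.1 Properties of the Algorithm

**Claim 1** *Given a counterexample $c$, Step 3 can be carried out by evaluating $O(\log n)$ of the vectors $F_j(\cdot)$.*

**Proof** For $0\le i<n$ put
$$g_i=B_1(c_1)\cdots B_i(c_i)\,F_i(c_{i+1}\cdots c_n).$$
Then $g_0=f(c)\neq h(c)=g_{n-1}$. Repeatedly halving an interval whose two ends have different values, we find $i$ with $g_{i-1}\neq g_i$. With $s=c_{i+1}\cdots c_n$, this implies
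$$F_{i-1}(c_is)\neq B_i(c_i)F_i(s).$$
Choose $p\in P_{i-1}$ at which these two columns differ. Then (3) fails for $u=pc_i$ and $s$. ■

**Claim 2** *Every update of table $i$ increases $l(M_i)$.*

**Proof** The symbols $P_i$, $S_i$, $F_i$ and $M_i$ refer to the table before the update. Let $r_q$ be the row of the new table indexed by $q$, and let $M'$ be the span of these rows. Let $\pi:M'\to R^{S_i}$ be restriction to the old columns. Then
$$\pi(M')=M_i+R\,\pi(r_u)\qquad\text{and}\qquad l(M')=l(\ker\pi)+l(\pi(M')).$$
If $\pi(r_u)\notin M_i$, then $\pi(M')\supsetneq M_i$ and we are done. Otherwise the system for $u$ in Step 1 was solvable, so $\lambda_u$ satisfies (3) on $S_i$. The vector
$$r_u-\sum_{q\in P_i}\lambda_u(q)\,r_q\ \in M'$$
is therefore zero on the old columns. It is nonzero in column $s$, where (3) fails. Hence $\ker\pi\neq\{0\}$, and again $l(M')>l(M_i)$. ■

**Claim 3** *At all times $l(M_i)\le l(R)\,m_{i+1}$.*

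**Proof** Split the product (1) after $i$ factors to write $f(qs)=U(q)V(s)$, where $U(q)$ is a row and $V(s)$ is a column, each with $m_{i+1}$ entries. Every row of table $i$ then lies in the image of $R^{m_{i+1}}$ under the linear map $v\mapsto(vV(s))_{s\in S_i}$. By Lemma 4.1 this image has length at most $l(R)\,m_{i+1}$. ■

#### 6.3.2 Correctness of the Algorithm

By Claim 1, every counterexample leads to an update. By Claims 2 and 3, table $i$ is updated at most $l(R)\,m_{i+1}$ times. So the algorithm halts after at most $l(R)\sum_{i=2}^n m_i$ counterexamples. It halts only on YES, so its output equals $f$.

#### 6.3.3 Query Complexity

The bound on equivalence queries was just proved. An update adds at most one prefix and one suffix, so $|P_i|,|S_i|\le w$. This gives the stated sizes of the hypotheses.

Put $S_n=\{\varepsilon\}$. Since $P_i\subseteq P_{i-1}X$, Steps 1 and 2 use only the values $f(pas)$ with $1\le i\le n$, $p\in P_{i-1}$, $a\in X$ and $s\in S_i$. These sets only grow, so the whole run needs at most $n|X|w^2$ such values. Step 3 is executed at most $nw$ times and costs $O(w\log n)$ substitution queries each time. The total is $O\big(nw^2(|X|+\log n)\big)$.

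#### 6.3.4 Time Complexity

Each round solves, or finds unsolvable, at most $n|X|w$ linear systems. Each system has at most $w$ equations and $w$ unknowns, and its coefficients are values of $f$. The remaining work consists of polynomially many ring operations and comparisons. Lengths are never computed. This completes the proof of Theorem 1.1. ■

## 7 Concluding Remarks

The proof never uses commutativity or the inclusion $X\subseteq R$. With left modules throughout, it applies to any finite alphabet and any ring with identity that has finite length as a left module over itself.

We end by justifying the remark after Theorem 1.1. This example plays no part in the proof.

**Fact 7.1** *For $R=X=\mathbb Z_2$ and $m=2$, the algorithm of [BTW98] can be forced to make $\Omega(n^2)$ distinct substitution queries.*

**Proof** Let $n=2k$ with $k\ge2$, and let $f(xy)=y_1+\cdots+y_k$ for $x,y\in X^k$. After the first counterexample, every table of that algorithm has one column. Since $f$ ignores $x$, there is a $z\in X^k$ such that each depth $1\le j\le k$ has exactly two nodes: the independent node $z_1\cdots z_j$, and a sibling labeled as equal to it. These labels are correct and never change, so no hypothesis depends on $x$.

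Each later counterexample adds one column to one table. So before each of the next $k-1$ counterexamples, some depth between $k+1$ and $2k-1$ still has a single column, and hence at most one independent node. Fix all variables except $y_1$ and $y_k$. The resulting $2\times2$ matrix of values has rank at most $1$ for the hypothesis, by (2), and rank $2$ for $f$. The hypothesis is thus wrong for at least $2^{k-2}\ge k-1$ strings $y$.

The oracle can therefore return $\bar z y$ with a new $y$ each time, where $\bar z$ is the complement of $z$. The procedure *Process* then meets a dependent node at every depth $j\le k$ and queries $z_1\cdots z_j\bar z_{j+1}\cdots\bar z_k\,y$. These $k(k-1)$ points are distinct. ■

So the expression in [BTW98, Section 6.4.3] bounds only the queries used to build hypotheses. We do not know whether some other algorithm achieves a total that is linear in $n$ and polynomial in $|X|$, $l(R)$ and $m$.

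## References

- [A87] Dana Angluin. Learning Regular Sets from Queries and Counterexamples. *Information and Computation*, 75:87–106, 1987.
- [A88] Dana Angluin. Queries and Concept Learning. *Machine Learning*, 2:319–342, 1988.
- [A25] Quentin Aristote. Active Learning of Deterministic Transducers with Outputs in Arbitrary Monoids. *Logical Methods in Computer Science*, 21(4):7:1–7:27, 2025.
- [AM69] Michael F. Atiyah and Ian G. Macdonald. *Introduction to Commutative Algebra*. Addison-Wesley, 1969.
- [BBBKV00] Amos Beimel, Francesco Bergadano, Nader H. Bshouty, Eyal Kushilevitz, and Stefano Varricchio. Learning Functions Represented as Multiplicity Automata. *Journal of the ACM*, 47:506–530, 2000. Preliminary version in FOCS 1996.
- [BTW98] Nader H. Bshouty, Christino Tamon, and David K. Wilson. Learning Matrix Functions over Rings. *Algorithmica*, 22:91–111, 1998.
- [BV94] Francesco Bergadano and Stefano Varricchio. Learning Behaviors of Automata from Multiplicity and Equivalence Queries. In *CIAC*, vol. 778, Lecture Notes in Computer Science, 54–62, 1994.
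- [CPS21] Thomas Colcombet, Daniela Petrişan, and Riccardo Stabile. Learning Automata and Transducers: A Categorical Approach. In *CSL*, 2021. arXiv:2010.13675.
- [HKRS20] Gerco van Heerdt, Clemens Kupke, Jurriaan Rot, and Alexandra Silva. Learning Weighted Automata over Principal Ideal Domains. In *FoSSaCS*, 2020. arXiv:1911.04404.
- [KP21] Artem Kaznatcheev and Prakash Panangaden. Weighted Automata are Compact and Actively Learnable. *Information Processing Letters*, 171, 2021. arXiv:2011.10498.
- [RS93] Ronald L. Rivest and Robert E. Schapire. Inference of Finite Automata Using Homing Sequences. *Information and Computation*, 103:299–347, 1993.
- [US20] Henning Urbat and Lutz Schröder. Automata Learning: An Algebraic Approach. In *LICS*, 2020.
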